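\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\AP}{\mathsf{AP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bel}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Inferring Probabilistic Reward Machines\\ from the Shortest Possible Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic reward machines (PRMs) represent rewards that are both random and history dependent.
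The existing guarantee for inferring them is asymptotic, concerns a learner that outputs only reward-deterministic machines, and asks for episodes of quadratic length.
We show that every $k$-state PRM in an $m$-state environment can be learned from episodes of length $n=m(2k-1)$, and that in general no shorter length suffices.
After $N$ such episodes, the total variation error at any horizon $T\geq n$, under any policy, is $\widetilde O((CT/n)^n/\sqrt N)$, where $C$ depends only on the exploration rate.
No separation, rank, or minimum-probability condition is placed on the machine or the environment.
We prove that the exponent of $T$ is optimal up to a factor $1-O(1/k)$.
The main tool is a quantitative form of the Carlyle--Paz equivalence theorem whose constants depend only on the numbers of states.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Reward machines \citep{Icarte18} give a reinforcement learning (RL) agent the memory it needs when rewards depend on the past.
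If the machine is unknown, it must be inferred from episodes of bounded length, although it will later be used on longer runs.
One therefore needs to know how long the episodes must be, and how many of them are required before the inferred machine can be trusted beyond the training horizon.

\citet{Dohmen22} introduced probabilistic reward machines (PRMs), together with an $L^\star$-based learner that outputs reward-deterministic hypotheses.
Their main theorem states that, for a $k$-state target, episodes of length $k^2+1$ give almost sure convergence.
The limit is the target if every label sequence is attainable, and agrees with the target on attainable sequences otherwise.
No rate is given.
A rate is not a routine addition: two machines can be nearly indistinguishable on short episodes and far apart on long ones, and exact equivalence theorems do not control this effect.

In this paper we control it.
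Let the environment have $m$ states, put $n=m(2k-1)$, and let $d_t$ be the largest total variation distance that a policy can create between two $k$-state PRMs in $t$ steps.
We prove that
\[
 d_T\leq 4^m\,(264\,T/h)^n\,d_h\qquad\text{for all } T\geq h\geq n
\]
(Theorem~\ref{thm:extrapolation}).
From this inequality we derive a finite-sample guarantee for all PRMs, reward-deterministic or not, from episodes of length $n$, or of length $2k-1$ when every label sequence is attainable (Theorem~\ref{thm:main}).
The learner is not told $k$ or the transition probabilities, and it eventually returns machines of minimum size (Theorem~\ref{thm:limit}).

We then show that the episode length is exactly optimal, and that the factor in the inequality is optimal up to $2^{O(n)}$ (Theorem~\ref{thm:length}).
In particular, no bound in terms of $k$ alone, including $k^2+1$, can hold when some label sequences are unattainable.
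Finally, our learner uses on the order of $T^{2n}/\epsilon^2$ episodes to reach accuracy $\epsilon$, and every learner needs on the order of $T^{2n-14m}/\epsilon^2$ (Theorem~\ref{thm:samples}).

\subsection*{Related Work}
For deterministic reward machines, \citet{Xu20} proved convergence with episodes of length exponential in $m$.
Later bounds have the product form $mk^2$ \citep{Neider21,Corazza26}, as does the depth bound of \citet{Shehab25} for inverse RL.
In conformance testing, Theorem~1 of \citet{Larrauri22} yields distinguishing sequences of length $2mk$ for deterministic machines.
For probabilistic machines with unrestricted inputs, the classical bound is $2k-1$ \citep{Carlyle63,Paz71}.
The qualitative implication from $d_n=0$ to $d_T=0$ follows by adapting their dimension count.
Our contribution is the quantitative statement and what it implies for learning.

\citet{Corazza22} learn machines with deterministic transitions and noisy outputs in the limit, under a condition on the noise.
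Finite-sample bounds for related models depend on distinguishability parameters \citep{Ronca21,Cipollone23,Deb25} or on singular values \citep{Hsu12,Liu22}.
Those bounds can be much smaller than ours on well-conditioned instances, but they are unbounded over the models of a fixed size, while ours are uniform.

For a single matrix, inequalities of our type go back to the work of \citet{Turan84} and \citet{Nazarov93} on exponential sums.
Uniform growth bounds for products of several matrices arise in the study of the joint spectral radius; see \citet[Section~2]{Colbrook26} and the work of Epperlein and Wirth discussed there.
Those results bound norms of products, whereas we bound an observed quantity by its own initial values.
\citet{Henry26} bound eventual disagreement by disagreement at a given length for partially ordered deterministic automata.
Our construction borrows from Arnoldi's iteration and from greedy reduced bases in Banach spaces \citep{DeVore13}.
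The analysis of penalized likelihood in Hellinger distance is standard \citep{Barron91,Zhang06}.

\section{Probabilistic Reward Machines}
\label{sec:prm}
We use the model of \citet{Dohmen22}, but keep the environment separate from its reward.
Throughout, $\Sigma=2^\AP$ for a finite set $\AP$ of propositions, and $\Gamma\subset\R$ is a known finite set of rewards.

\begin{definition}[Environment]
An \emph{environment} $M=(X,x_I,A,P,\AP,L)$ consists of a set $X$ of $m$ states, an initial state $x_I$, a finite action set $A$, transition probabilities $P(x,a,x')$, and labels $L(x,a,x')\in\Sigma$.
A label sequence is \emph{attainable} if it labels a path from $x_I$ whose transitions have positive probability.
The \emph{free environment} has one state and action set $\Sigma$, and each action is its own label.
\end{definition}

\begin{definition}[PRM]
A PRM $H=(\AP,\Gamma,Y,y_I,\tau,\varrho)$ has a finite state set $Y$ and starts in $y_I$.
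On reading $\ell\in\Sigma$ in state $y$, it moves to $y'$ with probability $\tau(y,\ell,y')$ and pays $\varrho(y,\ell,y')\in\Gamma$.
It is \emph{reward-deterministic} if, for each $y$ and $\ell$, distinct successors of positive probability pay distinct rewards.
\end{definition}

Let $\mathbf H(\ell\gamma)$ be the matrix whose $(y,y')$ entry is $\tau(y,\ell,y')$ if $\varrho(y,\ell,y')=\gamma$, and $0$ otherwise.
Then $\sum_\gamma\mathbf H(\ell\gamma)$ is stochastic.
The agent never sees the state of $H$.
It sees a \emph{trace} $w=x_0a_1x_1\gamma_1\cdots a_tx_t\gamma_t$ of length $|w|=t$, with $x_0=x_I$ and labels $\ell_i=L(x_{i-1},a_i,x_i)$.
A \emph{policy} $\pi$ assigns to each trace a distribution over the next action.
The probability of $w$ is
\begin{equation}
\label{eq:factor}
 \Pr\nolimits^\pi_H(w)=\pi(w)\,P(w)\,\PP_H(w),
 \qquad
 \PP_H(w)=\mathbf y_I\mathbf H(\ell_1\gamma_1)\cdots\mathbf H(\ell_t\gamma_t)\mathbf 1.
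\end{equation}
Here $\pi(w)$ and $P(w)$ are the products of the action and transition probabilities along $w$, and $\mathbf y_I$ is the indicator row vector of $y_I$.
The reward functions encoded in \citet{Dohmen22} have rewards that are independent given the labels.
Our upper bounds do not need this property, and all machines in our lower bounds have it.

\begin{definition}[Distance at a Horizon]
For PRMs $H,H'$ in an environment $M$, let
\[
 d_t(H,H')=\max_\pi\ \frac12\sum_{|w|=t}\bigl|\Pr\nolimits^\pi_H(w)-\Pr\nolimits^\pi_{H'}(w)\bigr|.
\]
The machines are \emph{equivalent in $M$} if $d_t(H,H')=0$ for all $t$.
We write $d^\Sigma_t$ for the distance in the free environment.
\end{definition}

Each $d_t$ is a pseudometric, and $d_t\leq d_{t+1}$.
A policy is a mixture of deterministic policies, so a deterministic one attains the maximum.
Also $d_t\leq d_t^\Sigma$, since an agent in the free environment can simulate $M$ with private randomness.
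Equivalence in $M$ means that the machines give the same law to the rewards on every attainable label sequence, so that the products $M\times H$ and $M\times H'$ behave identically.
If $\Gamma\subset[0,1]$, a policy that maximizes the expected $T$-step return for $H'$ is within $2Td_T(H,H')$ of optimal for $H$.

\begin{example}
\label{ex:laps}
An agent with a single action walks around a cycle of $m$ states.
The step that completes a lap has label $\{c\}$, and every other step has label $\emptyset$.
For $k\geq2$, two deterministic machines $H,H'$ have states $0,\dots,k-1$ and start in $0$.
On $\emptyset$ both stay in place and pay $0$.
On $\{c\}$ both move from $y<k-1$ to $y+1$ and pay $0$.
On $\{c\}$ in state $k-1$ both pay $1$, but $H$ moves to $0$ and $H'$ moves to $1$.
Thus $H$ pays on laps $k,2k,\dots$ and $H'$ pays on laps $k,2k-1,\dots$.
They first differ at the end of lap $2k-1$.
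This is the classical extremal pair for Mealy machines, slowed down by the environment.
\end{example}

\section{An Excursus on Contractive Linear Systems}
\label{sec:linear}
The inequality behind our results is a statement about linear maps.
In this section, $V$ is a finite-dimensional real normed space.

\begin{definition}[Experiment]
An \emph{experiment} is a finite family $F=(F_o)_o$ of linear maps $V\to V$ such that $\sum_o\norm{F_oz}\leq\norm z$ for all $z\in V$.
A finite nonempty set $\mathcal E$ of experiments acts on seminorms $p$ on $V$ by
\[
 (\Bel p)(z)=\max_{F\in\mathcal E}\sum_o p(F_oz).
\]
A \emph{signed image} of $z$ is a vector $\sum_o\sigma_oF_oz$ with $F\in\mathcal E$ and all $\sigma_o\in\{-1,1\}$.
\end{definition}

The function $\Bel p$ is again a seminorm.
Every power $\Bel^t$ is monotone, subadditive, and positively homogeneous in $p$, and $\Bel^t\norm{\cdot}\leq\norm{\cdot}$.
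A signed image of $z$ has norm at most $\norm z$.

Fix $\mathcal E$ and a vector $v\neq0$.
We build subspaces $V_0\subset V_1\subset\cdots$ with $\dim V_j=j$, and radii $\rho_j>0$.
Write
\[
 q_j(z)=\dist(z,V_j),\qquad K_j=\{z\in V_{j+1}:\norm z\leq\rho_j\}.
\]
Start with $V_0=\{0\}$, $V_1=\R v$, and $\rho_0=\norm v$.
For $j\geq1$, let $g_j$ maximize $q_j$ over the compact set of signed images of points of $K_0\cup\dots\cup K_{j-1}$.
If $q_j(g_j)>0$, put $\rho_j=q_j(g_j)$ and $V_{j+1}=V_j+\R g_j$.
Otherwise stop, and put $r=j$.

When the construction stops, all signed images of points of $K_{r-1}$ lie in $V_r$.
Flipping one sign and subtracting shows that every $F_o$ maps $V_r$ into itself.
Hence $(\Bel^tp)(v)$ depends only on the restriction of $p$ to $V_r$, and it suffices to compare seminorms on $V_r$.

We record three facts.
First, $\rho_0\geq\rho_1\geq\dots\geq\rho_{r-1}$.
Indeed, a signed image $g$ of a point of $K_i$ satisfies $q_{j+1}(g)\leq q_j(g)\leq\rho_j$ if $i<j$, and $q_{j+1}(g)\leq\norm g\leq\rho_j$ if $i=j$.
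Second,
\begin{equation}
\label{eq:image}
 q_l(g)\leq\rho_l\quad\text{for all } i,l<r\text{ and every signed image $g$ of a point of }K_i.
\end{equation}
For $i<l$ this is the choice of $g_l$, and for $i\geq l$ it follows from $\norm g\leq\rho_i\leq\rho_l$.
Third, for each $j\leq r$, every $z\in V$ can be written as
\begin{equation}
\label{eq:split}
 z=\tilde z+\sum_{i<j}z_i,\qquad \norm{\tilde z}=q_j(z),\qquad z_i\in\frac{2q_i(z)}{\rho_i}\,K_i.
\end{equation}
To see this, let $y_i$ be a point of $V_i$ nearest to $z$, and take $\tilde z=z-y_j$ and $z_i=y_{i+1}-y_i$.
Then $z_i\in V_{i+1}$ and $\norm{z_i}\leq q_{i+1}(z)+q_i(z)\leq2q_i(z)$.

The radii can be arbitrarily small.
The next two lemmas measure short and long runs against the same radii, so that the radii cancel when the lemmas are combined.

\begin{lemma}
\label{lem:short}
For every $j<r$, every seminorm $p$, and every $z\in K_j$,
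\[
 p(z)\leq6^j\max_{0\leq t\leq j}(\Bel^tp)(v).
\]
\end{lemma}
\begin{proof}
We use induction on $j$, for all seminorms at once.
The case $j=0$ holds because $K_0=\{cv:|c|\leq1\}$.
Let $j\geq1$, and let $\mu$ be the maximum in the statement.
The vector $g_j$ is a signed image of some $y\in K_i$ with $i<j$.
The induction hypothesis for the seminorm $\Bel p$ gives $p(g_j)\leq(\Bel p)(y)\leq6^{j-1}\mu$.

Write $z=cg_j+z'$ with $z'\in V_j$.
Since $|c|\rho_j=q_j(z)\leq\rho_j$, we have $|c|\leq1$.
By \eqref{eq:image}, $q_i(z')\leq\norm z+q_i(g_j)\leq2\rho_i$ for every $i<j$.
By \eqref{eq:split}, $z'=\sum_{i<j}z_i$ with $z_i\in4K_i$.
The induction hypothesis for $p$ now gives
\[
 p(z)\leq6^{j-1}\mu+4\sum_{i<j}6^i\mu\leq\Bigl(\frac16+\frac45\Bigr)6^j\mu\leq6^j\mu.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:long}
Let $S_j=\sum_{i<j}q_i/\rho_i$.
For all $1\leq u\leq r$, $\eta>0$, and $t\geq0$,
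\[
 (\Bel^tS_u)(v)\leq4^{r-u}\,(4+4/\eta)^{u-1}\,(1+\eta)^t.
\]
\end{lemma}
\begin{proof}
For $1\leq j<r$, put $\Delta_j=\max_{j\leq l<r}4^{l-j}\rho_l$.

\smallskip\noindent\emph{One step.}
We claim that
\begin{equation}
\label{eq:onestep}
 \Bel q_j\leq q_j+4\Delta_jS_j\qquad\text{on }V_r.
\end{equation}
For $l<r$, the restriction of $q_l$ to $V_{l+1}$ is the absolute value of a linear functional.
By the Hahn--Banach theorem, this functional has an extension $\phi_l$ to $V$ with $|\phi_l|\leq q_l$.
If $y$ is a point of $V_{l+1}$ nearest to $z$, then
\[
 q_l(z)\leq|\phi_l(y)|+\norm{z-y}\leq|\phi_l(z)|+2q_{l+1}(z).
\]
Since $q_r$ vanishes on $V_r$, iteration gives $q_j\leq\sum_{l=j}^{r-1}2^{l-j}|\phi_l|$ on $V_r$.
Now let $y\in K_i$ and $F\in\mathcal E$.
For a suitable choice of signs, $\sum_o|\phi_l(F_oy)|$ is the value of $\phi_l$ at a signed image of $y$, so it is at most $\rho_l$ by \eqref{eq:image}.
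Therefore
\[
 (\Bel q_j)(y)\leq\sum_{l=j}^{r-1}2^{l-j}\rho_l\leq2\Delta_j.
\]
Apply the seminorm $\Bel q_j$ to \eqref{eq:split}.
The term $\tilde z$ contributes at most $\norm{\tilde z}=q_j(z)$, and $z_i$ contributes at most $4\Delta_jq_i(z)/\rho_i$.
This proves \eqref{eq:onestep}.

\smallskip\noindent\emph{Many steps.}
For a seminorm $p$, put $[p]=\sup_{t\geq0}(1+\eta)^{-t}(\Bel^tp)(v)$.
This is finite, because $p$ is at most a multiple of the norm.
It is monotone, subadditive, and positively homogeneous in $p$, and $[S_1]\leq1$.
Applying $\Bel^t$ to \eqref{eq:onestep} gives
\[
 (\Bel^{t+1}q_j)(v)\leq(\Bel^tq_j)(v)+4\Delta_j[S_j](1+\eta)^t.
\]
As $q_j(v)=0$, summing the geometric series yields $[q_j]\leq4\Delta_j[S_j]/\eta$.

\smallskip\noindent\emph{From $S_1$ to $S_u$.}
Given $1\leq j<u$, choose $l$ attaining the maximum in $\Delta_j$, and put $j'=\min(l+1,u)$ and $b=j'-j\geq1$.
For $j\leq i<j'$ we have $q_i/\rho_i\leq q_j/\rho_l$.
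Hence
\[
 [S_{j'}]\leq[S_j]+\frac{b\,[q_j]}{\rho_l}
 \leq\Bigl(1+b\,4^{l-j}\,\frac4\eta\Bigr)[S_j]
 \leq4^{l+1-j'}\Bigl(4+\frac4\eta\Bigr)^b[S_j].
\]
The last step uses $l-j=(l+1-j')+(b-1)$ and the binomial theorem.
Start at $j=1$ and repeat until $j'=u$.
The values of $b$ add up to $u-1$.
The exponent $l+1-j'$ is zero except possibly in the last round, where it is at most $r-u$.
Thus $[S_u]\leq4^{r-u}(4+4/\eta)^{u-1}$.
\end{proof}

To reach the exact episode length, we use a theorem of Krein, Krasnosel'skii, and Milman.

\begin{lemma}[{\citealp[Lemma~IV.2.3]{Kato76}}]
\label{lem:kkm}
If $U,W$ are subspaces of $V$ with $\dim U>\dim W$, then some nonzero $z\in U$ satisfies $\dist(z,W)=\norm z$.
\end{lemma}

\begin{lemma}
\label{lem:extrapolation}
Let $W\subset V$ be a subspace of dimension $n\geq1$ and codimension $m\geq1$, and let $p=\dist(\cdot,W)$.
For every $v\in V$ and every integer $T\geq1$,
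\[
 (\Bel^Tp)(v)\leq4^m\bigl(66\,(1+T/n)\bigr)^n\max_{0\leq t\leq n}(\Bel^tp)(v).
\]
\end{lemma}
\begin{proof}
Assume $v\neq0$, let $\mu$ be the maximum on the right, and put $u=\min(r,n+1)$.
We claim that $p\leq2\cdot6^n\mu\,S_u$ on $V_r$.

If $r\leq n+1$, the claim follows from \eqref{eq:split} with $j=r$ and Lemma~\ref{lem:short}.
Otherwise, Lemma~\ref{lem:kkm} with $U=V_{n+1}$ gives a point of $K_n$ at which $p$ equals $\rho_n$.
Lemma~\ref{lem:short} then implies $\rho_n\leq6^n\mu$.
By \eqref{eq:split} with $j=n$,
\[
 p(z)\leq\rho_n\,\frac{q_n(z)}{\rho_n}+\sum_{i<n}2\cdot6^i\mu\,\frac{q_i(z)}{\rho_i}\leq2\cdot6^n\mu\,S_{n+1}(z),
\]
which proves the claim.

Apply Lemma~\ref{lem:long} with $\eta=n/T$.
We have $r-u\leq m-1$, $u-1\leq n$, and $(1+\eta)^T\leq e^n$.
Hence $(\Bel^Tp)(v)\leq2\cdot4^{m-1}(24e(1+T/n))^n\mu$, and $24e<66$.
\end{proof}

\section{Inferring Probabilistic Machines from Short Episodes}
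\label{sec:learning}
We now describe the learner.
It has an episode length $h$, a number of episodes $N$, a confidence parameter $\delta\in(0,1)$, and an exploration rate $\xi>0$.

\begin{definition}[Exploring Policy]
A policy is \emph{$\xi$-exploring} if, after every trace, it gives each action probability at least $\xi$.
\end{definition}

Uniformly random play has $\xi=1/|A|$.
Q-learning with a fixed probability of taking a uniformly random action also qualifies, whatever hypothesis it currently uses.

\begin{definition}[Candidate Machines]
Put
\[
 D=2h^3N,\qquad \lambda=|\Sigma|\ln\bigl((D+1)|\Gamma|\bigr)+\ln(4h/\delta).
\]
For $1\leq j\leq h$, let $\HH_j$ be the set of PRMs with states $1,\dots,j$ and initial state $1$ whose transition probabilities are multiples of $1/D$.
\end{definition}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{$h$, $N$, $\delta$, $\xi$}
\For{$1\leq i\leq N$}{
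 Choose a $\xi$-exploring policy $\pi_i$, possibly using the earlier episodes.\;
 Run $\pi_i$ for $h$ steps from the initial state and record the trace $w_i$.\;
}
Write $\Lambda(G)=\prod_{i=1}^N\PP_G(w_i)$ for each PRM $G$.\;
\KwRet a machine $\widehat H$ maximizing $\ln\Lambda(G)-j^3\lambda$ over $1\leq j\leq h$ and $G\in\HH_j$.\;
\caption{Penalized Likelihood Inference of a PRM}
\label{algo:main}
\end{algorithm}

Algorithm~\ref{algo:main} scores a candidate from the labels and rewards alone, so it does not need $P$.
The penalty keeps $\widehat H$ no larger than the target with high probability.
This matters because a larger machine could fit episodes of length $h$ perfectly and still be wrong afterwards.
The final step is an exhaustive search, whose running time is polynomial in $N$ for fixed $h$, $\Sigma$, and $\Gamma$.

\section{Extrapolation, Convergence, \& Optimality}
\label{sec:theorems}
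We first apply Lemma~\ref{lem:extrapolation} to PRMs, then analyze Algorithm~\ref{algo:main}, and finish with lower bounds that hold for all learners.

\begin{theorem}
\label{thm:extrapolation}
Let $H,H'$ be PRMs with $k$ and $k'$ states in an environment with $m$ states, and let $n=m(k+k'-1)$.
For all integers $T\geq h\geq n$,
\[
 d_T(H,H')\leq4^m\Bigl(\frac{264\,T}{h}\Bigr)^{n}d_h(H,H').
\]
\end{theorem}
\begin{proof}
Let $V=(\R^k\times\R^{k'})^X$ with the $\ell_1$ norm, and write $(z_x,z'_x)$ for the pair of row vectors in block $x$ of $z$.
The subspace $W=\{z:z_x\mathbf1=z'_x\mathbf1\text{ for all }x\}$ has dimension $n$ and codimension $m$, and
\[
 p(z):=\dist(z,W)=\sum_{x\in X}|z_x\mathbf1-z'_x\mathbf1|.
\]
Each action $a$ defines a family $F^a$ indexed by the triples $o=(x,x',\gamma)$.
With $\ell=L(x,a,x')$, the vector $F^a_oz$ is zero outside block $x'$, where it equals
\[
 P(x,a,x')\,\bigl(z_x\mathbf H(\ell\gamma),\ z'_x\mathbf H'(\ell\gamma)\bigr).
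\]
The matrices are nonnegative, their sums over $\gamma$ are stochastic, and $\sum_{x'}P(x,a,x')=1$.
Hence $F^a$ is an experiment.
Let $v$ equal $(\mathbf y_I,\mathbf y'_I)$ in block $x_I$ and zero elsewhere.

Unfolding the definition of $\Bel$ gives
\begin{equation}
\label{eq:tree}
 (\Bel^tp)(v)=\max\sum_{o_1,\dots,o_t}p\bigl(F^{a_t}_{o_t}\cdots F^{a_1}_{o_1}v\bigr),
\end{equation}
where the maximum is over decision trees that choose $a_i$ as a function of $o_1,\dots,o_{i-1}$.
A term vanishes unless its triples form a path from $x_I$.
In that case they describe a trace $w$, and the term equals $P(w)|\PP_H(w)-\PP_{H'}(w)|$.
Decision trees thus act as deterministic policies, and $(\Bel^tp)(v)=2d_t(H,H')$.

Let $b=\lfloor h/n\rfloor$, so that $h/2\leq bn\leq h$.
For each decision tree of depth $b$, the products of maps in \eqref{eq:tree} form an experiment.
The operator of this finite set of experiments is $\Bel^b$.
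Applying Lemma~\ref{lem:extrapolation} to it with $T'=\lceil T/b\rceil$ gives
\[
 d_T\leq d_{bT'}\leq4^m\bigl(66(1+T'/n)\bigr)^nd_{bn}.
\]
Finally, $d_{bn}\leq d_h$ and $1+T'/n\leq2+2T/h\leq4T/h$.
\end{proof}

The proof uses only that the matrices $\mathbf H(\ell\gamma)$ are nonnegative and sum over $\gamma$ to a stochastic matrix.
With $m=1$, the theorem therefore also applies to hidden Markov models and to partially observable MDPs, whatever their numbers of actions and observations.
We now turn to the main result.

\begin{theorem}
\label{thm:main}
Let the rewards in an environment with $m$ states be generated by any PRM $H$ with $k$ states, and let $h\geq2k-1$.
With probability at least $1-\delta$, the output $\widehat H$ of Algorithm~\ref{algo:main} has at most $k$ states and satisfies both of the following.
\begin{enumerate}
\item If $h\geq n:=m(2k-1)$, then for all $T\geq n$,
\[
 d_T(H,\widehat H)\leq2\cdot4^m\Bigl(\frac{264\,T}{n}\Bigr)^{n}\sqrt{\frac{k^3\lambda}{\xi^nN}}.
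\]
\item If every label sequence of length $n_0:=2k-1$ labels a path from $x_I$ whose transition probabilities have product at least $\omega>0$, then for all $T\geq n_0$,
\[
 d^\Sigma_T(H,\widehat H)\leq8\Bigl(\frac{264\,T}{n_0}\Bigr)^{n_0}\sqrt{\frac{k^3\lambda}{\omega\,\xi^{n_0}N}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{A good candidate.}
Note that $k\leq h$.
In each distribution $\tau(y,\ell,\cdot)$ of $H$, select a largest entry, round all other entries up to multiples of $1/D$, and lower the selected entry to restore the sum.
The selected entry is at least $1/k$ and loses at most $k/D$.
So every entry keeps at least a fraction $1-k^2/D\geq1-1/(2hN)$ of its value.
After renaming states, the resulting machine $H^\circ$ lies in $\HH_k$, and
\[
 \Lambda(H^\circ)\geq\Bigl(1-\frac1{2hN}\Bigr)^{hN}\Lambda(H)\geq\frac{\Lambda(H)}2.
\]
Almost surely $\Lambda(H)>0$.
If $\widehat H$ has $\hat k$ states, its optimality gives
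\begin{equation}
\label{eq:score}
 \ln\frac{\Lambda(\widehat H)}{\Lambda(H)}\geq(\hat k^3-k^3)\lambda-\ln2.
\end{equation}

\smallskip\noindent\emph{Concentration.}
For a candidate $G$, define the squared Hellinger distance
\[
 \kappa_i(G)=\frac12\sum_{|w|=h}\Bigl(\sqrt{\Pr\nolimits_H^{\pi_i}(w)}-\sqrt{\Pr\nolimits_G^{\pi_i}(w)}\Bigr)^2.
\]
Condition on the earlier episodes and on $\pi_i$.
By \eqref{eq:factor}, the ratio $\PP_G(w_i)/\PP_H(w_i)$ has mean at most $1$, and its square root has mean $1-\kappa_i(G)\leq e^{-\kappa_i(G)}$.
Hence both $\Lambda(G)/\Lambda(H)$ and $\sqrt{\Lambda(G)/\Lambda(H)}\exp(\sum_i\kappa_i(G))$ have mean at most $1$.

We have $|\HH_j|\leq((D+1)|\Gamma|)^{j^2|\Sigma|}$, and so $|\HH_j|e^{-j^2\lambda}\leq\delta/(4h)$.
By Markov's inequality and a union bound, with probability at least $1-\delta/2-\delta/4$, all $j\leq h$ and $G\in\HH_j$ satisfy
\begin{equation}
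\label{eq:good}
 \ln\frac{\Lambda(G)}{\Lambda(H)}<j^2\lambda-\ln2
 \qquad\text{and}\qquad
 \frac12\ln\frac{\Lambda(G)}{\Lambda(H)}+\sum_{i=1}^N\kappa_i(G)<j^2\lambda.
\end{equation}
Assume this event.
If $\hat k>k$, then $\hat k^3-k^3\geq\hat k^2$, and \eqref{eq:score} contradicts the first inequality in \eqref{eq:good}.
Thus $\hat k\leq k$.
The second inequality, \eqref{eq:score}, and $\lambda\geq\ln2$ give
\[
 \sum_{i=1}^N\kappa_i(\widehat H)\leq\hat k^2\lambda+\tfrac12\bigl((k^3-\hat k^3)\lambda+\ln2\bigr)\leq2k^3\lambda.
\]

\smallskip\noindent\emph{From one policy to all policies.}
Some $i$ has $\kappa_i(\widehat H)\leq2k^3\lambda/N$.
Truncating traces to length $t\leq h$ does not increase Hellinger distance, and $\pi_i(w)\geq\xi^t$ when $|w|=t$.
By \eqref{eq:factor},
\begin{equation}
\label{eq:allpolicies}
 \sum_{|w|=t}P(w)\Bigl(\sqrt{\PP_H(w)}-\sqrt{\PP_{\widehat H}(w)}\Bigr)^2\leq\frac{4k^3\lambda}{\xi^tN}.
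\end{equation}
By the Cauchy--Schwarz inequality, the squared total variation distance between distributions $f$ and $g$ is at most $\sum(\sqrt f-\sqrt g)^2$.
Since $\pi(w)\leq1$ for every policy, the left side of \eqref{eq:allpolicies} is at least $d_t(H,\widehat H)^2$.
Pad $\widehat H$ to $k$ states with unreachable ones.
Taking $t=n$ and applying Theorem~\ref{thm:extrapolation} with short horizon $n$ proves the first claim.

For the second claim, take $t=n_0$.
Every sequence of $n_0$ labels and $n_0$ rewards occurs in a trace with $P(w)\geq\omega$.
The left side of \eqref{eq:allpolicies} is therefore at least $\omega\,d^\Sigma_{n_0}(H,\widehat H)^2$.
Now apply Theorem~\ref{thm:extrapolation} in the free environment.
\end{proof}

In particular, accuracy $d_T\leq\epsilon$ is reached as soon as
\begin{equation}
\label{eq:samples}
 N\geq4\cdot16^m\,k^3\lambda\,\xi^{-n}\,(264\,T/n)^{2n}\,\epsilon^{-2},
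\end{equation}
where $\lambda$ is logarithmic in $N$.
Convergence in the limit follows.
We say that PRMs on a common state set converge if their maps $\tau$ and $\varrho$ converge.
The PRMs of a given size then form a compact space, on which each $d_T$ is continuous.

\begin{theorem}
\label{thm:limit}
Let $H$ have $k$ states and $M$ have $m$ states.
Let $\widehat H_N$ be the output of Algorithm~\ref{algo:main} on the first $N$ episodes of an infinite run, with $\delta=(N+1)^{-2}$.
\begin{enumerate}
\item Suppose $h\geq m(2k-1)$, and let $k^*$ be the least size of a PRM equivalent to $H$ in $M$.
Almost surely, $d_T(H,\widehat H_N)=O(\sqrt{\log N/N})$ for every $T$, the machine $\widehat H_N$ has exactly $k^*$ states for all large $N$, and every accumulation point of $(\widehat H_N)$ is equivalent to $H$ in $M$.
\item If every label sequence is attainable, the same conclusions hold whenever $h\geq2k-1$.
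\end{enumerate}
\end{theorem}
\begin{proof}
Replacing $H$ by an equivalent machine with $k^*$ states changes neither the law of the data nor the distances $d_T$.
Apply the corresponding part of Theorem~\ref{thm:main} to that machine, using $d_T\leq d_T^\Sigma$ in the second case.
By the Borel--Cantelli lemma, its conclusions almost surely hold for all large $N$.
Since $\lambda=O(\log N)$ and $d_T$ is monotone in $T$, this gives the rate.
It also shows that $\widehat H_N$ eventually has at most $k^*$ states.
By continuity, every accumulation point $G$ satisfies $d_T(H,G)=0$ for all $T$.
If infinitely many $\widehat H_N$ had fewer than $k^*$ states, compactness would give such a $G$ with fewer than $k^*$ states, which is impossible.
\end{proof}

The rounding that defines $H^\circ$ preserves reward-determinism, and so does passing to a limit.
If the target is reward-deterministic, we may therefore restrict the candidates to that class.
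Theorems~\ref{thm:main} and~\ref{thm:limit} then hold with $k^*$ taken within the class.

Next we show that neither the episode length nor the exponent in Theorem~\ref{thm:extrapolation} can be lowered.
We use the fact that a binomial variable with integer mean is at least its mean with probability at least $1/2$ \citep{Kaas80}.

\begin{theorem}
\label{thm:length}
Let $m\geq1$, $k\geq2$, and $n=m(2k-1)$.
\begin{enumerate}
\item There are an $m$-state environment and deterministic $k$-state machines $H,H'$ with $d_{n-1}(H,H')=0$ and $d_n(H,H')=1$.
No learner using episodes shorter than $n$ converges to the target for both.
For $m=1$, every label sequence can be made attainable.
\item If $m\geq2$ and $T\geq h\geq n$, there is an $m$-state environment in which the same machines satisfy
\[
 d_T(H,H')\geq\frac12\Bigl(\frac{T}{eh}\Bigr)^nd_h(H,H')>0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
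In Example~\ref{ex:laps}, lap $2k-1$ ends at step $n$, which gives the two distances.
With shorter episodes, the learner's outputs have the same law under $H$ and $H'$.
Each output is at $d_n$-distance at least $1/2$ from one of the two machines, so convergence fails for at least one of them.
For $m=1$ we may use the free environment, where the machines still differ only after $2k-1$ occurrences of $\{c\}$.

For the second claim, let the agent advance along the cycle with probability $n/T$, and otherwise stay in place with label $\emptyset$.
On a given path, the rewards of the two machines differ exactly when the agent has advanced at least $n$ times.
Hence $d_t=\Pr[\Bin(t,n/T)\geq n]$.
It follows that $d_T\geq1/2$ and $0<d_h\leq\binom hn(n/T)^n\leq(eh/T)^n$.
\end{proof}

For $m=k=2$, Theorem~\ref{thm:length} requires six steps, whereas $k^2+1=5$.
The second case of the convergence theorem of \citet{Dohmen22} therefore needs an episode length that depends on the environment, and Theorem~\ref{thm:limit} supplies the optimal one.
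Our last result concerns the number of episodes.

\begin{theorem}
\label{thm:samples}
Let $m\geq1$, $k\geq5$, $T\geq h\geq n=m(2k-1)$, and $0<\epsilon\leq4^{-m-2}$.
There are a deterministic environment with $m$ states and four actions, and two $k$-state PRMs with $|\AP|=3$ and $\Gamma=\{0,1\}$, with the following property.
If a learner uses $N$ episodes of length $h$ and, for each of the two targets, achieves $d_T$-error at most $\epsilon$ with probability at least $3/4$, then
\[
 N\geq16^{-m-2}\,\Bigl(\frac{T}{6h}\Bigr)^{2n-14m}\epsilon^{-2}.
\]
\end{theorem}
\begin{proof}
Put
\[
 s=k-3,\qquad \nu=2m(s-1)=n-7m,\qquad b=\Bigl\lfloor\frac T{2m}\Bigr\rfloor-1,\qquad \alpha=\frac{s-1}b.
\]
From $T\geq m(2k-1)\geq9m$ we get $b\geq k-2$ and $b\geq T/(4m)$.
Hence $\alpha\leq1$ and $\alpha\leq2\nu/T$.

\smallskip\noindent\emph{Construction.}
The environment has states $1,\dots,m$ and starts in $1$.
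Actions $+$ and $-$ leave its state unchanged, action $\triangleright$ increases it by one, and action $\triangleleft$ decreases it by one.
Each action is its own label, with two exceptions that leave the state unchanged: $\triangleright$ in state $m$ has label $\mathsf{turn}$, and $\triangleleft$ in state $1$ has label $\mathsf{pay}$.

For $\theta\in[0,1/2]$, the machine $H_\theta$ has counter states $1,\dots,s$, a failure state $\bot$, and two absorbing states $f_0,f_1$.
It starts in $1$ and moves as follows.
\begin{itemize}
\item On $+$, a counter state $y<s$ moves to $y+1$ with probability $\alpha$.
On $-$, a counter state $y>1$ moves to $y-1$ with probability $\alpha$.
\item On $\triangleright$, state $s$ moves to $1$ and the other counter states move to $\bot$.
On $\triangleleft$, state $1$ moves to $s$ and the other counter states move to $\bot$.
\item On $\mathsf{turn}$, state $s$ moves to $\bot$ with probability $1/2+\theta$.
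\item On $\mathsf{pay}$, every state other than $f_0,f_1$ moves either to $f_1$ with reward $1$ or to $f_0$.
The probability of $f_1$ is $3/4$ from state $1$ and $1/4$ from the others.
\end{itemize}
All remaining probability is on self-loops, and all other rewards are $0$.
Only the reward at the first $\mathsf{pay}$ is random.

Fix an action sequence that ends with its first $\mathsf{pay}$, and run the machine with the rule for $\mathsf{turn}$ replaced by a self-loop.
Let $I$ indicate that this run is in state $1$ when it reads $\mathsf{pay}$.
Let $J$ count the times it reads $\mathsf{turn}$ in state $s$.
The law of $(I,J)$ does not depend on $\theta$, and $H_\theta$ pays $1$ with probability
\begin{equation}
\label{eq:pay}
 \beta_\theta=\tfrac14+\tfrac12\,\mathbb E\bigl[I\,(\tfrac12-\theta)^J\bigr],
\end{equation}
where $0^0=1$.
The two targets are $H_0$ and $H_\theta$ with $\theta=8\cdot4^m\epsilon\leq1/2$.

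\smallskip\noindent\emph{Long runs.}
The sequence $({+}^b\,{\triangleright})^m({-}^b\,{\triangleleft})^m$ has length at most $T$.
Each of its $2m$ stretches of $b$ equal actions carries the counter from one end to the other with probability $\Pr[\Bin(b,\alpha)\geq s-1]\geq1/2$.
So $I=J=1$ with probability at least $4^{-m}$.
By \eqref{eq:pay}, $d_T(H_0,H_\theta)\geq4^{-m}\theta/2=4\epsilon$.

\smallskip\noindent\emph{Short runs.}
While the machine is in a counter state $y$ and the environment is in state $x$, call $(x-1)s+y$ the position.
It changes by at most one in each step.
If $I=1$ and $J\geq1$, the position has gone from $1$ to $ms$ and back to $1$.
This takes at least $\nu$ of the moves that have probability $\alpha$.
Within $h$ steps, the probability of that event is at most $\binom h\nu\alpha^\nu\leq(eh\alpha/\nu)^\nu\leq(6h/T)^\nu$.
For $J\geq1$ we have $0\leq2^{-J}-(1/2-\theta)^J\leq J2^{1-J}\theta\leq\theta$.
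Thus every sequence of length at most $h$ has
\[
 |\beta_0-\beta_\theta|\leq\frac\theta2\Bigl(\frac{6h}T\Bigr)^\nu.
\]
Both probabilities lie in $[1/4,3/4]$.
The Kullback--Leibler divergence between the two rewards is therefore at most $(\beta_0-\beta_\theta)^2/(\beta_\theta(1-\beta_\theta))\leq\frac43\theta^2(6h/T)^{2\nu}$.
Each episode has at most one random reward.
By the chain rule, the divergence between the two laws of the whole interaction is at most $\frac43N\theta^2(6h/T)^{2\nu}$.

The event that the output is within $\epsilon$ of $H_0$ has probability at least $3/4$ under $H_0$ and at most $1/4$ under $H_\theta$.
By Pinsker's inequality, the divergence is at least $1/2$.
Hence
\[
 N\geq\frac{3}{512}\,16^{-m}\Bigl(\frac T{6h}\Bigr)^{2\nu}\epsilon^{-2},
\]
which implies the claim.
\end{proof}

At $h=n$, Theorem~\ref{thm:samples} and \eqref{eq:samples} agree in their dependence on $\epsilon$ up to a logarithm.
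Their exponents of $T$ have ratio $1-7/(2k-1)$.

\section{Conclusion}
\label{sec:conclusion}
We showed that $m(2k-1)$ is the exact worst-case episode length for inferring a $k$-state PRM in an $m$-state environment.
At that length, every PRM can be learned at rate $\widetilde O(N^{-1/2})$, uniformly over machines and environments of the given sizes, with an error that grows polynomially in the horizon.
These guarantees are statistical and concern a likelihood-based learner; we have not proved them for the $L^\star$-based procedure, and we report no experiments.
It remains open to close the gap between the exponents $2n-14m$ and $2n$, to decide whether directed exploration can reduce the factor $\xi^{-n}$, and to replace the exhaustive search by a practical method with the same guarantees.

\end{document}
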